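# Stalled Chaos Control in Higher Dimensions and at Large Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stalled Predictive Feedback Control (SPFC) stabilizes periodic orbits of a map by alternating scalar feedback with the free dynamics. Bick, Kolodziejski and Timme gave a sufficient condition for its success. We give an exact criterion for hyperbolic orbits, and show that SPFC stabilizes every hyperbolic orbit in every dimension if the prediction may extend over a multiple of the period. For orbits with no multiplier of modulus between 1/2 and 2, we determine up to constants the best asymptotic speed of scalar predictive schemes with constant coefficients that tolerate a small fixed relative error in the multipliers. Finally, we consider $C^2$ diffeomorphisms with a compactly supported, mixing, hyperbolic measure of positive entropy and one positive Lyapunov exponent. For every large $p$, an adaptive scheme with short stalls, started at a random point, converges to an orbit of minimal period $p$. The lower bounds on its probability of success and on its nonlinear convergence rate do not depend on $p$.

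> A chaos control method should reach many orbits, converge quickly, and work when it is switched on at a typical point of the attractor. Long orbits make the last two demands hard, since they are strongly unstable and their linearization is accurate only in a tiny region. Under the hypotheses above, we show that this is no obstacle when there is one unstable direction, provided that control is interrupted for single time steps. With several unstable directions of different strengths, robust scalar feedback must slow down, but asymptotically only by a power of the period.

## I. Introduction

Chaos control seeks to stabilize the periodic orbits inside a chaotic attractor [1]. Predictive feedback does so with a multiple of the difference between the present state and the state predicted one period ahead [2–4]. Its convergence is slow for strongly unstable orbits. Bick, Kolodziejski and Timme showed that stalling the feedback can remove this slowdown [5, 6].

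The main result of [6], Proposition III.5 there, states that an orbit can be stabilized if its multipliers satisfy a first-order condition at zero gain and zero stalling. Three issues remain. First, some hyperbolic orbits cannot be stabilized at all. Second, the best possible speed with several unstable directions is not determined. Third, the analysis is linear. The period-independent speed that it predicts for planar maps was not reached in the simulations of [6], which start at random points of the attractor. That paper also asks for a theory of stalls shorter than one period.

Here we address these issues in turn, after fixing notation in Section II. Section III gives an exact criterion for hyperbolic orbits and shows that a longer prediction makes all of them stabilizable (Theorem III.4). Section IV finds the optimal robust speed for orbits whose multipliers stay away from the unit circle (Theorem IV.2). Section V proves period-independent nonlinear convergence from random initial conditions, for mixing hyperbolic measures of positive entropy with one unstable direction (Theorem V.4). Open questions are collected in Section VI.

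## II. Preliminaries

### A. Predictive feedback and stalling

Let $f:\mathbb R^N\to\mathbb R^N$ be $C^1$ and let $f_p$ be its $p$th iterate. The *multipliers* of a fixed point $x^*$ of $f_p$ are the eigenvalues of $\mathrm df_p|_{x^*}$. A multiplier is *stable* if its modulus is below one and *unstable* if its modulus exceeds one. The point is *hyperbolic* if each multiplier is of one of these kinds.

SPFC with gain $\mu$ and stalling parameters $m,n\in\mathbb N_0$ is the iteration of

$$h^{(m,n)}_{\mu,p}=(f_p)^{\circ n}\circ(g_{\mu,p})^{\circ m},\qquad g_{\mu,p}=\mathrm{id}+\mu(f_p-\mathrm{id}).$$

It turns a multiplier $\lambda$ into

$$\lambda^n\bigl(1+\mu(\lambda-1)\bigr)^m. \tag{1}$$

The parameters *stabilize* $x^*$ if all numbers (1) have modulus below one. As in [6], $x^*$ is *SPFC-stabilizable* if this is possible with $\mu\in(-1,1)$.

The point $x^*$ is also fixed by $f_{kp}$, with multipliers $\lambda^k$. We call $h^{(m,n)}_{\mu,kp}$ SPFC with *horizon* $kp$.

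### B. Simultaneous approximation

We use Dirichlet's theorem in the following form.

**Lemma II.1.** *Let $\alpha_1,\dots,\alpha_c\in\mathbb R$, $Q\in\mathbb N$ and $(Q+1)^{-1/c}<\beta<1$. There is $l\in\{1,\dots,Q\}$ such that every $l\alpha_j$ is within $\beta$ of an integer.*

*Proof.* In $\mathbb R^c/\mathbb Z^c$, the cubes of side $\beta$ centered at $i(\alpha_1,\dots,\alpha_c)$, $0\le i\le Q$, have total volume greater than one. Two of them meet. Let $l$ be the difference of their indices. ∎

## III. Stabilizability of Hyperbolic Orbits

### A. An exact criterion

**Lemma III.1.** *If $\mu\in\mathbb R$ and $m,n$ stabilize $x^*$, then $\mu(\operatorname{Re}\lambda-1)<0$ for every unstable multiplier $\lambda$.*

*Proof.* By (1) we need $|1+\mu(\lambda-1)|<1$. Take real parts. ∎

For $|\lambda|\notin\{0,1\}$ and $t\in(0,1)$ put

$$q_\lambda(t)=-\frac{\ln|1-t(\lambda-1)|}{\ln|\lambda|}\in(-\infty,\infty],$$

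and set $q_0=0$.

**Proposition III.2.** *A hyperbolic point with at least one unstable multiplier is SPFC-stabilizable if and only if either $\operatorname{Re}\lambda<1$ for all multipliers, or for some $t\in(0,1)$*

$$\max\bigl(\{0\}\cup\{q_\lambda(t):\lambda\text{ stable}\}\bigr)<\min\{q_\lambda(t):\lambda\text{ unstable}\}. \tag{2}$$

*Proof.* Stabilization requires $m\ge1$ and $\mu\ne0$. If $\mu>0$, Lemma III.1 gives the first alternative. Conversely, under that alternative $n=0$ and a small $\mu>0$ stabilize.

Let $\mu=-t<0$. Taking logarithms in (1) gives the conditions $n/m<q_\lambda(t)$ for unstable $\lambda$ and $n/m>q_\lambda(t)$ for stable $\lambda\neq0$. These imply (2). Conversely, under (2) any rational $n/m$ strictly between the two sides works. It has $n\geq1$, so zero multipliers remain zero. ∎

The condition of [6] tests these inequalities only to first order at $t=0$. In the plane the exact criterion is explicit.

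**Corollary III.3.** *A planar saddle with multipliers $|\lambda_s|<1<|\lambda_u|$ fails to be SPFC-stabilizable if and only if $1<\lambda_u<2$, $\lambda_s\ne0$ and*

$$\ln(2-\lambda_s)\,\ln\lambda_u\ \ge\ \ln|\lambda_s|\,\ln(2-\lambda_u).$$

*Proof.* If $\lambda_u<-1$, the first alternative holds. If $\lambda_u\ge2$, then $q_{\lambda_u}(t)\to\infty$ as $t\uparrow1/(\lambda_u-1)$, while $q_{\lambda_s}$ is bounded.

Let $1<\lambda_u<2$. Then $q_{\lambda_u}>0$, which settles the case $\lambda_s=0$. Otherwise $q_{\lambda_s}>0$, and $q_{\lambda_u}-q_{\lambda_s}$ is convex on $[0,1]$ and vanishes at $0$. It is therefore positive somewhere in $(0,1)$ exactly when it is positive at $1$. ∎

For example, $(\lambda_s,\lambda_u)=(-2/3,3/2)$ is not stabilizable with $|\mu|<1$. This pair satisfies the nondegeneracy condition in Corollary III.6 of [6], so that condition alone is not sufficient.

### B. Prediction over several periods

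A longer horizon removes every obstruction. A single gain still suffices, and it can be tied to $m$.

**Theorem III.4.** *Let $x^*$ be a hyperbolic fixed point of $f_p$, in any dimension. There is $k\in\mathbb N$ such that $h^{(m,1)}_{-1/m,\,kp}$ stabilizes $x^*$ for all sufficiently large $m$. Moreover:*

*(a) If all multipliers are real, one can take $k=2$.*

*(b) For each $c\ge0$ there is $R_c$ with the following property. If there are at most $c$ nonreal conjugate pairs of unstable multipliers, and no multiplier has modulus in $[1/R_c,R_c]$, one can take $k\le2\cdot4^c$.*

*(c) The bound in (b) is sharp. For every $c$ and $R>1$ there is a spectrum with $c$ such pairs, and with all unstable multipliers of modulus $R$, that no $\mu\in\mathbb R$, $m$, $n$ stabilize at any horizon $kp$ with $k<2\cdot4^c$.*

*Proof.* Write $w=\lambda^k$. As $m\to\infty$, the controlled multiplier $w(1-(w-1)/m)^m$ tends to $we^{1-w}$. So it suffices that

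$$\ln|w|+1-\operatorname{Re}w<0 \tag{3}$$

for every multiplier, with $\ln 0=-\infty$. This holds for all real $w\ge0$ except $w=1$, which proves (a). It also holds for $|w|\le1/4$.

For (b) with $c\geq1$, fix $\beta$ with $(4^c+1)^{-1/c}<\beta<1/4$. Apply Lemma II.1 to the numbers $\arg(\lambda^2)/2\pi$, with one $\lambda$ from each pair. This gives $k=2l\le2\cdot4^c$ such that $|\arg w|\le2\pi\beta$ for every unstable multiplier, including the real ones. If $c=0$, take $k=2$ and $\beta=0$.

For unstable multipliers, the left side of (3) is now at most $\ln|w|+1-|w|\cos2\pi\beta$. This is negative for $|w|\geq R_c$ if $R_c\ge2$ is large enough. Stable multipliers have $|w|\le R_c^{-2}\le1/4$. This proves (b). The first assertion follows by applying (b), with $c=N$, to $f_{rp}$ for large $r$.

For (c), take the unstable multipliers $R$, $-R$ and $R\exp(\pm i\pi4^{-j})$ for $1\le j\le c$. Since $R^k>1$, Lemma III.1 forces $\operatorname{Re}\lambda^k>1$ for all of them. The multiplier $-R$ gives $k=2l$, and the pairs give $\cos(2\pi l/4^j)>0$. If $4^{j-1}$ divides $l$, this inequality implies that $4^j$ divides $l$. By induction, $4^c$ divides $l$. ∎

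In particular, every planar saddle can be stabilized at horizon $2p$.

## IV. Convergence Speed

### A. The optimal robust speed

A *scalar predictive scheme* $h$ computes its output from its input using $D$ evaluations of $f_p$ and affine combinations of points already computed. The weights are real constants with sum one. This class contains SPFC with any horizon. For such a scheme,

$$\mathrm dh|_{x^*}=P(\mathrm df_p|_{x^*}),$$

where $P$ is a polynomial with $\deg P\le D$ and $P(1)=1$.

If the multipliers are known exactly, $P$ can be made to vanish on all of them [7]. We therefore measure speed with a tolerance.

**Definition IV.1.** For $\delta\in(0,1)$, let $\rho_\delta$ be the maximum of $|P|$ on the discs $|w-\lambda|\le\delta|\lambda|$ around the multipliers $\lambda$. The *halving time* of $h$ is $\tau_\delta(h)=D/\log_2(1/\rho_\delta)$ if $\rho_\delta<1$, and $\infty$ otherwise.

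List the unstable multipliers as $|\lambda_1|\le\dots\le|\lambda_u|$, and let $\lambda_0$ be a stable multiplier of largest modulus. Put $s_j=\log_2|\lambda_j|$, with $s_0=-\infty$ if there is no nonzero stable multiplier. Define

$$\mathcal T=\Bigl(1+\frac{s_1}{|s_0|}\Bigr)\prod_{j=1}^{u-1}(1+s_{j+1}-s_j).$$

**Theorem IV.2.** *Suppose that $u\ge1$ and that no multiplier has modulus in $(1/2,2)$.*

*(a) For each $\delta\in(0,1)$ there is $\kappa>0$, depending only on $\delta$, such that every scalar predictive scheme has $\tau_\delta(h)\ge\kappa^{u+1}\mathcal T$.*

*(b) There are $\delta_u>0$, $k_u$ and $C_u$, depending only on $u$, such that some scheme*

$$h=f_p\circ(g_{\mu_1,kp})^{\circ m_1}\circ\dots\circ(g_{\mu_u,kp})^{\circ m_u},\qquad k\le k_u,\quad\mu_j\in(-1,0),$$

*has $\tau_\delta(h)\le C_u\mathcal T$ for all $\delta\le\delta_u$.*

*Proof.* (a) We may assume $\gamma=\log_2(1/\rho_\delta)>0$. The function $V=\max\{0,\gamma+\log_2|P|\}$ is subharmonic, vanishes on the segments $\lambda_j[1-\delta,1]$, and has $V(1)=\gamma$. Let $M(s)$ be its maximum on $|w|=2^s$. Then $M$ is nondecreasing, and it is convex by the three circles theorem. Its slopes are at most $D$, because $M(s)\le Ds+O(1)$ as $s\to\infty$.

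Let $\omega$ be the harmonic function on $\{|w|<2\}\setminus[1-\delta,1]$ with boundary values $1$ on the circle and $0$ on the slit. Its maximum on $|w|=1$ is $1-\kappa$ for some $\kappa\in(0,1)$. The maximum principle gives $V(\lambda_jw)\le M(s_j+1)\,\omega(w)$. Hence, whenever $s_j$ is finite,

$$M(s_j)\le(1-\kappa)M(s_j+1). \tag{4}$$

If $a<b\le c$ and $M(a)\le(1-\kappa)M(b)$, convexity yields

$$M(c)\ge\kappa\,\frac{c-a}{b-a}\,M(b). \tag{5}$$

Since $s_0+1\le0$, inequality (4) lets us apply (5) to $(s_0,0,s_1)$. As $M(0)\ge\gamma$, we get

$$M(s_1+1)\ge M(s_1)\ge\kappa\bigl(1+s_1/|s_0|\bigr)\gamma.$$

This also holds if $s_0=-\infty$. Applying (5) to $(s_j,s_j+1,s_{j+1}+1)$ gives

$$M(s_{j+1}+1)\ge\kappa(1+s_{j+1}-s_j)\,M(s_j+1),\qquad 1\le j<u.$$

Finally, $D\ge M(s_u+1)-M(s_u)\ge\kappa M(s_u+1)$. Combining these inequalities gives $D\ge\kappa^{u+1}\mathcal T\gamma$.

(b) Choose $k_0\ge3$ such that $32u(8k)^u2^{-k}\le1/4$ for all $k\ge k_0$. Lemma II.1 provides a multiple $k$ of $k_0$ with $k\le k_u:=16^uk_0$ and $|\arg\lambda_j^k|\le\pi/8$ for $1\le j\le u$. Put

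$$R_j=|\lambda_j|^k,\quad W_j=s_1\prod_{l=1}^{j-1}(1+s_{l+1}-s_l),\quad\mu_j=-\frac1{R_j-1},\quad m_j=(8k)^j\lceil W_j\rceil.$$

Then $R_j\ge8$ and $1\le s_j\le W_j\le4^{s_j}$. The polynomial of the scheme is

$$P(w)=w\prod_{j=1}^u\varphi_j(w)^{m_j},\qquad\varphi_j(w)=\frac{R_j-w^k}{R_j-1}.$$

Since $\pi/8<0.4$, we can choose $\delta_u\le1/8$ so small that $|w^k-R_i|\le0.4R_i$ on the disc around $\lambda_i$, for each $i\geq1$. On that disc:

- $|\varphi_i|\le0.4R_i/(R_i-1)\le1/2$.
- For $j>i$, $|\varphi_j|\le(R_j-0.6R_i)/(R_j-1)\le1$.
- For $j<i$, $|\varphi_j|\le2R_i/R_j$, so $\log_2|\varphi_j|\le k(1+s_i-s_j)\le kW_i/W_j$.

Using $\log_2|w|\le2W_i$ and $m_j\le2(8k)^jW_j$, we obtain there

$$\log_2|P|\le W_i\Bigl(2-(8k)^i+2k\sum_{j=1}^{i-1}(8k)^j\Bigr)\le W_i\bigl(2-\tfrac12(8k)^i\bigr)\le-s_1.$$

On the disc around a stable multiplier we have $|w|\le1$. Thus $\log_2|\varphi_j|\le\log_2\frac{R_j+1}{R_j-1}\le4/R_j$. Moreover,

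$$\sum_j\frac{4m_j}{R_j}\le8(8k)^u\sum_j2^{(2-k)s_j}\le32u(8k)^u2^{-k}\le\frac14.$$

Since $\log_2(1+\delta_u)\le1/4$, it follows that $\log_2|P|\le s_0+1/2\le s_0/2$ there.

Altogether $\log_2(1/\rho_\delta)\ge\frac12\min\{s_1,|s_0|\}$, while $D=1+k\sum_jm_j\le3uk(8k)^uW_u$. Since $W_u/\min\{s_1,|s_0|\}\le\mathcal T$, the claim follows. ∎

### B. Scaling with the period

**Corollary IV.3.** *Fix $u\geq1$, $0<a<b$ and $0<\delta\le\delta_u$. Consider orbits of period $p$ with $s_0\le-ap$, $s_1\ge ap$, $s_u\le bp$ and $s_{j+1}-s_j\ge ap$ for $1\le j<u$. As $p\to\infty$, the optimal halving time is of exact order $p^{u-1}$. If $u\ge2$, the halving time of SPFC with a single gain is at least $2^{ap}/12$ for large $p$, whatever the horizon.*

*Proof.* The quantity $\mathcal T$ is of order $p^{u-1}$, so the first claim follows from Theorem IV.2.

For the second, let $r=|\lambda_1/\lambda_u|\le2^{-ap}$. Stability at $\lambda_u$ requires $|\mu(\lambda_u^k-1)|<2$, and so $|\mu(\lambda_1^k-1)|\le6r$. If $6r\le1/2$, then $|P(\lambda_1)|\ge(1-6r)^m\ge2^{-12rm}$. Since $D\ge m$, the halving time is at least $1/(12r)$. ∎

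### C. Relation to earlier results

Switching feedback on and off to enlarge the class of stabilizable orbits goes back at least to Schuster and Stemmler [8]. Dmitrishin, Iacob and Stokolos [7], extending Polyak [4], stabilize cycles with arbitrary multipliers different from one. They combine several iterates of $f$, with weights computed from the multipliers. Theorem III.4 shows that the original single-gain scheme already reaches every hyperbolic orbit. Theorem IV.2 gives the cost of knowing the multipliers only approximately.

Using one step size for each spectral scale is the idea behind the telescopic integrators of Gear and Kevrekidis [9]. Kelner et al. [10] use it for strongly convex optimization, where the spectrum is real and positive. They obtain products of logarithmic gaps, together with a nearly matching lower bound from potential theory. Theorem IV.2 is a counterpart for saddles with multipliers of arbitrary argument, and its bounds match up to constants for each spectrum that it covers.

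## V. Adaptive Control

Sections III and IV say nothing about the size of basins. The difficulty for nonlinear maps is that a stall of $p$ steps multiplies quadratic errors by the unstable multiplier, which is exponentially large in $p$. A stall of one step multiplies them only by a constant. This suggests iterating

$$h_p=f\circ(g_p)^{\circ m},\qquad g_p(y)=y-\frac{f_p(y)-y}{\operatorname{tr}\mathrm df_p|_y}, \tag{6}$$

which is defined where the traces are nonzero.

Maps of the form $f\circ g_{\mu,p}$ were used in robot control by Steingrube et al. [11]. Their linear stability, and gains computed from $\mathrm df_p$, are treated in [7], where the small basins of long cycles are singled out as a main difficulty. A bound on the probability of convergence for adaptive feedback without stalling appears in [12]. We know of no earlier estimate for such schemes that is uniform in $p$.

Throughout this section we assume:

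**(H)** *The map $f$ is a $C^2$ diffeomorphism of $\mathbb R^N$ onto its image. It preserves a compactly supported, mixing probability measure $\nu$ of entropy $H>0$. One Lyapunov exponent, counted with multiplicity, is positive, and the others are negative.*

For $N=2$, the condition on the exponents follows from $H>0$ by Ruelle's inequality for $f$ and $f^{-1}$. Hypothesis (H) holds for the SRB measures of Hénon maps with the Benedicks–Young parameters, since these measures are Bernoulli [13].

### A. Local coordinates

Write $v=(v^u,v^s)\in\mathbb R\times\mathbb R^{N-1}$. We use the norm $|v|=|v^u|+|v^s|$, where $|v^s|$ is Euclidean, and the induced operator norm. Given $\theta\in(0,1)$ and $L$, call a matrix *adapted* if

$$A=\operatorname{diag}(a,B),\qquad\theta^{-1}\le|a|\le L,\qquad\|B\|\le\theta.$$

Then $\|A\|=|a|$. The following charts are a standard construction of Pesin theory.

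**Lemma V.1.** *There are $\theta$, $L$ and a measurable map $x\mapsto\Gamma(x)\in GL(N,\mathbb R)$, defined on an invariant set of full measure, with $\|\Gamma(x)\|\le1$ and the following property. Put $\Phi_x(v)=x+\Gamma(x)v$ and $F_x=\Phi_{f(x)}^{-1}\circ f\circ\Phi_x$. Then $A_x=\mathrm dF_x|_0$ is adapted, and $\|\mathrm dF_x|_v-A_x\|\le|v|/2$ for $|v|\le1$.*

*Proof.* Let $\chi$ be the smallest modulus of an exponent, and put $\beta=\chi/8$. The Oseledets–Pesin reduction theorem and the tempering kernel lemma [14, Theorem S.2.10 and Lemma S.2.12] give measurable matrices $C(x)$ and numbers $\ell(x)\ge1$ such that, almost everywhere:

- $C(f(x))^{-1}\,\mathrm df|_x\,C(x)=\operatorname{diag}(a,B)$, with $|a|$ uniformly bounded, $|a|\ge e^{\chi-\beta}$ and $\|B\|\le e^{-\chi+\beta}$;
- $\|C(x)^{\pm1}\|\le\ell(x)$ and $e^{-\beta}\le\ell(f(x))/\ell(x)\le e^\beta$.

Set $\Gamma=C/(M\ell^3)$ for a constant $M\ge1$. This changes the blocks by a factor between $e^{-3\beta}$ and $e^{3\beta}$, so $\theta=e^{-\chi/2}$ works. Let $\Lambda$ be a Lipschitz constant of $\mathrm df$ on a ball containing the $1$-neighborhood of $\operatorname{supp}\nu$. On $|v|\le1$, the Lipschitz constant of $\mathrm dF_x$ is at most

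$$\Lambda\,\|\Gamma(f(x))^{-1}\|\,\|\Gamma(x)\|^2\le\Lambda e^{4\beta}/M.$$

This is at most $1/2$ for large $M$. ∎

### B. Contraction that is uniform in the period

Put $K=2/(1-\theta)$. An *$\varepsilon$-loop* of length $p$ is a $p$-periodic sequence of $C^1$ maps $F_i:\mathbb R^N\to\mathbb R^N$ and adapted matrices $A_i=\operatorname{diag}(a_i,B_i)$ such that $F_i(0)=0$ and

$$\|\mathrm dF_i|_v-A_i\|\le|v|+\eta_i\quad\text{for }|v|\le\tfrac12,\qquad\eta_0+\dots+\eta_{p-1}\le\varepsilon. \tag{7}$$

Here $(\eta_i)$ is nonnegative and $p$-periodic. Let $\lambda=a_0\cdots a_{p-1}$.

A state $v$ at phase $t$ has the *prediction* $v_0=v$, $v_{i+1}=F_{t+i}(v_i)$. We measure its error along the whole prediction, by

$$Y=|v_0|+\dots+|v_p|.$$

A *control step* replaces $v$ by $v+\mu(v_p-v)$ and keeps the phase. It is *admissible* if $|1+\mu\lambda|\le1/2$. A *stall* replaces $v$ by $v_1$ and advances the phase by one. A *cycle* consists of $m$ admissible control steps, whose gains may differ, followed by one stall.

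**Proposition V.2.** *Fix $\vartheta\in(\theta,1)$ and $m$ with $2^{-m}L\le\theta$. There are $\varepsilon\in(0,1/K)$ and $p_0$, depending only on $\theta,L,\vartheta,m,N$, such that the following holds for every $\varepsilon$-loop of length $p\ge p_0$.*

*If the initial error is $Y_0\le\varepsilon$, then the error after $t$ cycles is at most $K\vartheta^tY_0$. At every state visited, the trace of the derivative of $v\mapsto v_p$ differs from $\lambda$ by at most $|\lambda|/10$.*

*Proof.* We first estimate single steps, assuming that $Y$, $\varepsilon$ and $\theta^p$ are all at most a small number $\sigma\le1/(6K)$. Relabel so that the phase is $0$. Put

$$S=|v_0^s|,\qquad U=|v_p^u|,\qquad E=S+U\le Y.$$

Primes denote values after a step. Since $\|A_j\|=|a_j|\ge1$, expanding the product shows that for any matrices $D_j$,

$$\Bigl\|\prod_{j<i}(A_j+D_j)-\prod_{j<i}A_j\Bigr\|\le|a_0\cdots a_{i-1}|\,\Bigl(\exp\sum_{j<i}\|D_j\|-1\Bigr). \tag{8}$$

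*Step 1: the end points control the prediction.* By (7), the remainder $r_i=v_{i+1}-A_iv_i$ satisfies $|r_i|\le2\sigma|v_i|$ for $0\le i\le p$. Also

$$|v_{i+1}^s|\le\theta|v_i^s|+|r_i^s|,\qquad|v_i^u|\le\theta|v_{i+1}^u|+|r_i^u|.$$

Summing over $0\le i<p$ gives $Y-E\le(\theta+2\sigma)Y$. Iterating the second inequality bounds $v_0^u$. We obtain

$$Y\le KE,\qquad|v_0^u|\le\theta^pU+2\sigma Y\le3\sigma Y. \tag{9}$$

*Step 2: a control step.* Let $w_i=v_i'-v_i$. Admissibility gives $|\lambda||w_0|\le\frac32Y$. We claim that

$$|w_i|\le3\theta^{p-i}Y,\qquad0\le i\le p. \tag{10}$$

This is true for $i=0$, because $|\lambda|\ge\theta^{-p}$. Suppose that it holds up to some $i<p$. For $j\le i$, the segment from $v_j$ to $v_j'$ lies in the ball of radius $4\sigma\le1/2$. So (7) gives $w_{j+1}=(A_j+D_j)w_j$ with $\|D_j\|\le|v_j|+|w_j|+\eta_j$. Hence

$$\sum_{j\le i}\|D_j\|\le\sigma+\tfrac32K\sigma+\sigma\le3K\sigma\le\tfrac12.$$

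By (8),

$$|w_{i+1}|\le2|a_0\cdots a_i||w_0|\le2\theta^{p-i-1}|\lambda||w_0|,$$

which proves (10).

With $i=p$, inequality (8) also gives $|w_p^u-\lambda w_0^u|\le9K\sigma Y$. Now

$$v_p^u+\lambda w_0^u=(1+\mu\lambda)v_p^u-\mu\lambda v_0^u.$$

Together with (9) and (10), this yields

$$U'\le\tfrac12U+12K\sigma Y,\qquad S'\le S+2\sigma Y,\qquad Y'\le2KY. \tag{11}$$

*Step 3: a stall.* The new prediction is $v_1,\dots,v_{p+1}$. The remainder bound gives

$$U'\le LU+2\sigma Y,\qquad S'\le\theta S+2\sigma Y,\qquad Y'\le(L+2)Y. \tag{12}$$

*Step 4: a cycle.* Let $C_1=\max\{2K,L+2\}$ and $\varepsilon=\sigma/(KC_1^{m+1})$, and choose $p_0$ with $\theta^{p_0}\le\sigma$. If a cycle starts with $Y\le K\varepsilon$, all errors during the cycle are at most $C_1^{m+1}Y\le\sigma$. So Steps 1–3 apply throughout. By (9), (11) and (12), the value of $E$ at the end of the cycle is at most

$$\theta S+2^{-m}LU+C_2\sigma E\le(\theta+C_2\sigma)E,$$

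where $S,U,E$ are the values at its start and $C_2$ depends only on $\theta,L,m$.

Choose $\sigma$ so that $\theta+C_2\sigma\le\vartheta$. Initially $E\le Y_0\le\varepsilon$. By induction and (9), after $t$ cycles we have $E\le\vartheta^tY_0$ and $Y\le K\vartheta^tY_0\le K\varepsilon$.

*Step 5: the trace.* Whenever $Y\le\sigma$, the derivative of $v\mapsto v_p$ is a product $\prod(A_j+D_j)$ with $\sum\|D_j\|\le2\sigma$. By (8), its trace differs from $\lambda$ by at most $4N\sigma|\lambda|+N\theta^p\le5N\sigma|\lambda|$. It remains to require $\sigma\le1/(50N)$. ∎

### C. Convergence reliability

We first rule out convergence to orbits of smaller period. For $r>0$, let $Z_p(r)$ be the set of $x\in\operatorname{supp}\nu$ for which some point $z$ of period at most $p/2$ satisfies $|f_i(x)-f_i(z)|\le r/8$ for $0\le i\le p$.

**Lemma V.3.** *There is $r>0$ such that $\nu(Z_p(r))\to0$ as $p\to\infty$.*

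*Proof.* Let $B_n(x,r)=\{y:|f_i(y)-f_i(x)|<r\text{ for }0\le i<n\}$. The Brin–Katok theorem [15] states that, for almost every $x$, the lower and upper limits of $-\frac1n\ln\nu(B_n(x,r))$ as $n\to\infty$ both increase to $H$ as $r\downarrow0$.

For fixed $r$, the lower limit does not increase along orbits, since $f(B_{n+1}(x,r))\subset B_n(f(x),r)$. By ergodicity it is constant almost everywhere. Fix $r$ such that this constant exceeds $0.9H$. With $n=\lceil p/2\rceil$, the set $X_p$ of points satisfying

$$\nu(B_p(x,r))\le e^{-0.8Hp},\qquad\nu(B_n(x,r/8))\ge e^{-0.6Hp}$$

then has measure tending to one.

Fix $d\le p/2$, and consider the points of $X_p\cap Z_p(r)$ for which $z$ can be taken of period $d$. Choose a maximal family of such points $y$ with disjoint balls $B_n(y,r/8)$. It has at most $e^{0.6Hp}$ members. Every such point $x$ stays within $r/4$ of some member $y$ at times $0,\dots,n-1$. The two associated orbits of period $d\le n$ are then within $r/2$ of each other at these times, and hence at all times. Thus $x\in B_p(y,r)$.

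Summing over $y$ and $d$ gives $\nu(X_p\cap Z_p(r))\le pe^{-0.2Hp}$. ∎

**Theorem V.4.** *Assume (H). There are $m\in\mathbb N$, $\vartheta\in(0,1)$ and $c>0$, all independent of $p$, and measurable sets $G_p$, such that the following holds for all sufficiently large $p$.*

*(a) For every $x\in G_p$, all iterates $y_t=(h_p)^{\circ t}(x)$ of (6) are defined. There is a point $z$ of minimal period $p$, whose orbit is asymptotically stable for $h_p$, such that*

$$\max_{0\le i\le p}|f_i(y_t)-f_{t+i}(z)|\le\vartheta^t\qquad\text{for all }t\ge0.$$

*(b) $\nu(G_p)\ge c$.*

*Furthermore,*

$$\lim_{T\to\infty}\ \liminf_{p\to\infty}\ \nu\{x:f_t(x)\in G_p\text{ for some }0\le t\le T\}=1. \tag{13}$$

*Proof.* Take $\theta,L,\Gamma$ from Lemma V.1, then $\vartheta,m,\varepsilon$ as in Proposition V.2, and $r$ from Lemma V.3. Choose $\eta>0$ with

$$(K+1)\eta\le1/K,\qquad(2K+1)\eta\le\min\{\varepsilon,r/8\}.$$

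There is a set $Q\subset\operatorname{supp}\nu$ of positive measure such that

$$|\Gamma(x)^{-1}(y-x)|\le\eta,\qquad\|\Gamma(x)^{-1}\Gamma(y)-\mathrm{id}\|\le\eta/L\qquad\text{for all }x,y\in Q.$$

Indeed, cover $\mathbb R^N\times GL(N,\mathbb R)$ by countably many sufficiently small open sets. One of them contains $(x,\Gamma(x))$ with positive probability. Define

$$G_p=\bigl(Q\cap f_p^{-1}(Q)\bigr)\setminus Z_p(r).$$

*The periodic orbit.* This step is a version of Katok's closing lemma [16]. Let $x\in G_p$. For $0\le i<p$ put $\Phi_i=\Phi_{f_i(x)}$ and $A_i=A_{f_i(x)}$, and extend both sequences periodically. Set $F_i=\Phi_{i+1}^{-1}\circ f\circ\Phi_i$.

For $0\le i<p-1$, the map $F_i$ is that of Lemma V.1. The last map is $F_{p-1}=b+JF_{f_{p-1}(x)}$, where

$$b=\Gamma(x)^{-1}(f_p(x)-x),\qquad J=\Gamma(x)^{-1}\Gamma(f_p(x)).$$

Put $\eta_{p-1}=\eta$ and $\eta_i=0$ for $0\le i<p-1$. The choice of $Q$ gives $|F_i(0)|\le\eta_i$ and $\|\mathrm dF_i|_v-A_i\|\le|v|+\eta_i$ for $|v|\le1$.

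Give $p$-periodic sequences the norm $\sum_{i=0}^{p-1}|\zeta_i|$. The operator $\mathcal L\zeta=(\zeta_{i+1}-A_i\zeta_i)_i$ has an inverse of norm at most $(1-\theta)^{-1}=K/2$. To see this, sum the geometric series over the past in the stable component and over the future in the unstable one.

On the ball of radius $K\eta$, the map

$$\zeta\mapsto\mathcal L^{-1}\bigl(F_i(\zeta_i)-A_i\zeta_i\bigr)_i$$

has Lipschitz constant at most $\frac K2(K+1)\eta\le\frac12$. Its value at $0$ has norm at most $K\eta/2$. It therefore has a fixed point $\zeta$ in this ball, and $F_i(\zeta_i)=\zeta_{i+1}$. The point $z=\Phi_0(\zeta_0)$ satisfies $f_i(z)=\Phi_i(\zeta_i)$ and $f_p(z)=z$.

*Convergence.* Move the origin of the $i$th chart to $\zeta_i$. This produces an $\varepsilon$-loop, with $\eta_i$ replaced by $\eta_i+|\zeta_i|$. The prediction of $x$ is $-\zeta_0,\dots,-\zeta_{p-1},b-\zeta_0$, so

$$Y_0\le(2K+1)\eta\le\min\{\varepsilon,r/8\}.$$

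Since $\|\Gamma\|\le1$, the orbit of $x$ stays within $r/8$ of that of $z$ up to time $p$. As $x\notin Z_p(r)$, the minimal period of $z$ is $p$.

The charts are affine and $p$-periodic. In each chart, $f_p$ is therefore the map $v\mapsto v_p$, traces are preserved, and $g_p$ is a control step. By the trace estimate in Proposition V.2, applied at each step in turn, its gain is defined and admissible. So $h_p$ performs one cycle. The proposition now gives asymptotic stability and bounds the left side in (a) by $K\varepsilon\vartheta^t\le\vartheta^t$.

*Probability.* Mixing and Lemma V.3 give $\nu(G_p)\to\nu(Q)^2>0$, which proves (b).

For (13), put $\Omega_T=\bigcup_{t=0}^Tf_t^{-1}(Q)\times f_t^{-1}(Q)$. The set in (13) differs from $\{x:(x,f_p(x))\in\Omega_T\}$ by a set of measure at most $(T+1)\nu(Z_p(r))$. Since $\Omega_T$ is a finite union of rectangles, mixing shows that its measure tends to $(\nu\otimes\nu)(\Omega_T)$ as $p\to\infty$. Mixing also implies that $f\times f$ is ergodic, so $(\nu\otimes\nu)(\Omega_T)\to1$ as $T\to\infty$. ∎

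By (a), the residual $|f_p(y_t)-y_t|$ is at most $2\vartheta^t$. Thus accuracy $\epsilon$ costs $O(\log(1/\epsilon))$ evaluations of $f_p$ and of the trace, with a constant independent of $p$. By (13), any prescribed success probability below one is reached for large $p$ by trying a number of consecutive switching times that is also independent of $p$.

**Remark V.5.** A rough gain is enough. By the trace estimate, any constant $\mu$ with $-\mu\operatorname{tr}\mathrm df_p|_x\in[2/3,4/3]$ is admissible at every step and gives the same bound in (a). Since $1\le|\lambda|\le L^p$, one of $O(p)$ gains of the form $\pm2^{-j}$ qualifies. So derivatives can be avoided at the price of a factor $O(p)$.

## VI. Discussion

For hyperbolic orbits, the restrictions on stabilizability in SPFC come from predicting over exactly one period. They disappear at a suitable multiple of the period, although that horizon may also stabilize other orbits. The robust asymptotic speed is governed by the gaps between the unstable multipliers. Under (H), stalls of one step give period-independent convergence in the nonlinear system, and so provide a theory of the fractional stalling proposed in [6].

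One unstable direction is a natural limit for period-independent speed. With a constant gain, the $p$th iterate of $f\circ(g_{\mu,p})^{\circ m}$ has derivative $P(\mathrm df_p)$ at the orbit, where $P(w)=w(1+\mu(w-1))^{mp}$. The proof of Theorem IV.2(a) uses only $P$. Short stalls therefore also obey the lower bound $p^{u-1}$ of Corollary IV.3.

Several questions remain. We do not know whether the order $p^{u-1}$ can be attained from random initial conditions when $u\ge2$. Theorem V.4 assumes exact predictions, does not select which orbit of period $p$ is reached, and gives no explicit values for its constants. We also do not claim that (H) holds for the particular parameter values simulated in [6].
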